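# A Converse Theorem for Policy and Lyapunov-Certificate Learning under Diffuse Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much nonlinear policies and nonquadratic Lyapunov certificates can gain when one certificate must hold with high probability over a random model parameter. The system has $n$ states and $m$ inputs, and the parameter is Gaussian and enters affinely. We assume that it is diffuse: the largest normalized standard deviation $v$ of the linearized model, in any direction, is small compared with $(\log n)^{-3/2}$. Suppose that some policy and certificate, with bounded gain and condition number but otherwise arbitrary, prove exponential decay with probability at least $e^{-c/v^2}$. We show that, once $O(nv^2)$ inputs are added, one semidefinite program returns a linear policy and a quadratic certificate that prove nearly the same rate with probability $1-e^{-c/v^2}$. The constants depend polynomially on the gain, the condition number and the inverse loss of rate, and not on the dimensions. The order $nv^2$ is optimal. It is bounded for dense entrywise uncertainty, and sufficiently symmetric systems need no added input. The guarantee is global for linear plants and local for nonlinear ones. It tolerates Wasserstein distribution shift and requires $O(n+m)$ parameter samples and no state samples.

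**Index Terms.** Chance constraints, Lyapunov methods, random matrices, semidefinite programming

## I. Introduction

A controller designed from sampled models should come with a proof that it stabilizes the model met at deployment. Long, Cortés and Atanasov [1] express this as a chance constraint. The parameter is drawn once, and with high probability a fixed Lyapunov function must decrease at every state. They search for the policy and the certificate among neural networks. This generality is costly, since the number of training states grows exponentially with $n$. In addition, their Wasserstein radius shrinks only as $N^{-1/k}$ with $N$ samples of a parameter of dimension $k>2$.

It is therefore natural to ask what the larger function class can achieve. Under worst-case uncertainty, nonquadratic certificates and nonlinear policies are strictly stronger than quadratic and linear ones [4], [5]. A chance constraint gives the designer still more freedom, because each certificate may discard its own set of parameters.

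We show that diffuse Gaussian uncertainty removes almost all of this advantage. The parameter can be coupled with a Gaussian costate so that its conditional effect on the costate is nearly linear. Against such a coupling, a nonlinear design is no better than its linear regression.

Our **contributions** are listed below. They assume an affine Gaussian parameter, a parameter-independent exponential certificate, and bounded gain and condition number.

- We prove a converse theorem. If any policy and certificate succeed with probability $e^{-c/v^2}$, then an explicit linear matrix inequality (LMI) holds at nearly the same rate, up to a correction of rank $O(nv^2)$ (Theorem VI.1).
- For $v\ll(\log n)^{-3/2}$, we obtain from $O(n+m)$ samples a distributionally robust linear design that nearly matches every such pair and uses $O(nv^2)$ added inputs (Theorem VII.2). For nonlinear plants its guarantee is local.
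- We show that the order $nv^2$ cannot be improved (Proposition VIII.2), and that enough symmetry removes the added inputs (Corollary VIII.1).

The constants are large, so the results should be read as statements about high dimension.

## II. Related Work

This section places the converse theorem among earlier results on certificates, chance constraints and random matrices.

**Stabilizing Control Design.** Neural policies and certificates were trained jointly in [3]. Distributionally robust certificates were introduced in [2] and extended to control in [1]. These works give sufficient conditions. The passage to a convex dual certificate in Lemma VI.2 adapts ideas from linear differential inclusions [4], [6]. The closest converse results are the lossless scaled small-gain theorems [7], [8]. They rely on worst-case uncertainty that ranges over time-varying operators with memory, whereas our parameter is random and constant.

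**Chance Constraints.** Safe semidefinite approximations of chance-constrained LMIs appear in [9], [10], with logarithmic safety factors. An LMI of the form used below appears in [12] as a conservative test for ellipsoidal uncertainty. The scenario approach [11] needs on the order of $n(n+m)/\epsilon$ samples for quadratic synthesis at risk $\epsilon$. These methods fix the class of certificates in advance. We know of no earlier result that compares them with arbitrary policies and certificates under a chance constraint.

**Random Matrices.** The sufficiency of our LMI follows directly from Lehner's formula [13] and the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [14], recently refined in [16]. That theory controls quadratic forms, so it does not give the converse. Our coupling is inspired by tridiagonalization [17], Gaussian conditioning for iterative algorithms [18], and martingale embeddings [19].

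## III. Background

This section fixes notation and states three Gaussian inequalities.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. For a random vector, $\|z\|_{L^2}^2=\mathbb E\|z\|^2$. The positive and negative parts of a symmetric matrix are $M_+,M_-\succeq0$. The 1-Wasserstein distance is $W_1$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. For matrices $M_1,\dots,M_k$, let
$$v(M)=\max_{\|a\|=1}\Big\|\sum_{i=1}^k a_iM_i\Big\|_F .$$
Sums over $i$ always run from $1$ to $k$, and $\mathbb P^*=\mathcal N(0,I_k)$.

### B. Gaussian Inequalities

Let $M_0,\dots,M_k$ be symmetric $n\times n$ matrices with $n\ge2$, let $\sigma^2=\|\sum M_i^2\|$, and let $Z\succ0$. Combining [14, Theorem 2.1] with Lehner's formula ([13]; see [15, Theorem 4.5]) gives, with $\mathbb P^*$-probability at least $1-e^{-t^2}$,
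$$\lambda_{\max}\Big(M_0+\sum\xi_iM_i\Big)\le\lambda_{\max}\Big(M_0+Z+\sum M_iZ^{-1}M_i\Big)+C\sqrt{\sigma v(M)}\,(\log n)^{3/4}+Cv(M)t. \tag{1}$$

Talagrand's transport inequality [20], applied to $\mathbb P^*$ conditioned on a closed set $S$, gives
$$\mathbb E\operatorname{dist}(\xi,S)^2\le2\log\big(1/\mathbb P^*(S)\big). \tag{2}$$

Finally, let $B(e,e')=\sum_{a,b}e_ae'_bB_{ab}$ be matrix valued, where $e$ and $e'$ are independent standard Gaussian vectors. Then $\tilde B=B(e,e)-\mathbb EB(e,e)$ satisfies
$$\mathbb E\,\tilde B^\top\tilde B=\sum_{a,b}\big(B_{ab}^\top B_{ab}+B_{ab}^\top B_{ba}\big)\preceq2\,\mathbb E\,B(e,e')^\top B(e,e'). \tag{3}$$

## IV. Problem Formulation

We consider the model of [1],
$$\dot x=f(x,u)+W(x,u)\xi,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{4}$$
with $n\ge2$, $m\ge0$ and a constant parameter $\xi\in\mathbb R^k$. The maps $f$ and $W$ vanish at the origin and are differentiable there. For each $\xi$, therefore,
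$$\dot x=F(\xi)\begin{bmatrix}x\\u\end{bmatrix}+o(\|(x,u)\|),\qquad F(\xi)=F_0+\sum\xi_iF_i .$$
The plant is *linear* if the remainder is zero.

**Assumption 1 (Normalized Gaussian uncertainty).** The parameter has law $\mathbb P^*$, and
$$\|F_0\|\le1,\qquad\sum F_iF_i^\top\preceq I,\qquad\sum F_i^\top F_i\preceq I,\qquad v:=v(F)>0 .$$

A general mean and covariance can be absorbed into $f$ and $W$, and the three upper bounds only fix the unit of time. The number $v^2$ is the largest eigenvalue of the covariance of the entries of $F(\xi)$. For independent entries, it is the largest variance. We call the uncertainty *dense* when the entries are independent with variances at most $1/(n+m)$. In that case $nv^2\le1$.

**Definition IV.1 ($\kappa$-pair).** Let $\mathcal X$ be a neighborhood of the origin and $\kappa\ge1$. A function $V$, differentiable away from the origin, and a policy $\pi$ form a *$\kappa$-pair* if
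$$\|x\|^2\le V(x)\le\kappa^2\|x\|^2,\qquad\|(x,\pi(x))\|\le\kappa\|x\|\qquad\text{for all }x\in\mathcal X .$$
Its *certified set* at rate $\gamma$ is the closed convex set
$$S_\gamma=\{\xi:\ \dot V(x,\pi(x),\xi)\le-2\gamma V(x)\ \text{ for all }x\in\mathcal X\setminus\{0\}\}.$$

After $V$ is rescaled, the neural architectures of [1] are $\kappa$-pairs for some $\kappa$. The exponential constraint of [1, Remark V.4] implies $\mathbb P^*(S_\gamma)\ge1-\epsilon$, for the corresponding rate, whenever the ambiguity set contains $\mathbb P^*$. Definition IV.1 places no bound on the size of a network or on any derivative.

**Problem 1 (Competing with all policies and certificates).** Fix $\kappa\ge1$ and $0<\eta\le\gamma\le1$. Suppose that some unknown $\kappa$-pair certifies the rate $\gamma$ with non-negligible probability. From samples of $\xi$, compute a policy and a certificate for the rate $\gamma-\eta$ that are valid with high probability, allowing for distribution shift.

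Assumption 1 holds from now on, and we set
$$\delta=\eta/\kappa^3,\qquad\beta=(\delta/64)^2 .$$

## V. Convex Stability Formulation

In this section, we introduce the LMI and show what it guarantees.

### A. The Matrix Inequality

Let $\bar F_0=F_0+(\gamma-\eta)[\,I\ \ 0\,]$ and $\bar F(\xi)=\bar F_0+\sum\xi_iF_i$. For $X=\begin{bmatrix}Q\\Y\end{bmatrix}$ with $Q$ symmetric, define
$$H_0=\bar F_0X+X^\top\bar F_0^\top,\qquad H_i=F_iX+X^\top F_i^\top,$$
$$\mathcal R(X,Z)=H_0+Z+\sum H_iZ^{-1}H_i . \tag{5}$$
Call $X$ *admissible* if $\beta I\preceq Q\preceq I$ and $\|Y\|\le1$. Let $\mathcal D$ be the set of pairs $(X,Z)$ with $X$ admissible and $\beta I\preceq Z\preceq(8/\beta)I$. An admissible $X$ has $\|X\|^2\le2$, so
$$\|H_0\|\le6,\qquad\sum H_i^2\preceq8I,\qquad v(H)\le3v. \tag{6}$$
By Schur complements, $\mathcal R$ is jointly matrix convex, and minimizing $\operatorname{tr}(\mathcal R+aI)_+$ over $\mathcal D$ is a semidefinite program of polynomial size.

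We allow $m'$ added inputs, which contribute a term $Eu'$ to (4), with $E\in\mathbb R^{n\times m'}$. The design is
$$u=YQ^{-1}x,\qquad u'=-(9/\beta)E^\top Q^{-1}x,\qquad V_Q(x)=x^\top Q^{-1}x, \tag{7}$$
and the LMI is
$$\mathcal R(X,Z)-(18/\beta)EE^\top\preceq-\beta I. \tag{8}$$

### B. Distributionally Robust Stability Characterization

**Proposition V.1 (Sufficiency).** Suppose that $v(\log n)^{3/2}\le c\delta^4$, and that $(X,Z)\in\mathcal D$ and $E$ satisfy (8). Let $W_1(\mathbb P,\mathbb P^*)\le r$. With $\mathbb P$-probability at least
$$1-\exp(-c\delta^4/v^2)-Cvr/\delta^2, \tag{9}$$
the design (7) satisfies $\dot V_Q\le-2(\gamma-\eta)V_Q$. This inequality holds on $\mathbb R^n$ for a linear plant, and otherwise on a neighborhood of the origin that may depend on $\xi$.

*Proof.* Let $M(\xi)=H_0-(18/\beta)EE^\top+\sum\xi_iH_i$ and $p=Q^{-1}x$. Then
$$\dot V_Q+2(\gamma-\eta)V_Q=p^\top M(\xi)p+o(\|x\|^2),$$
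with no remainder for a linear plant. By (1), (6) and (8), $\lambda_{\max}(M(\xi))\le-\beta/2$ outside a set of $\mathbb P^*$-probability $\exp(-c\beta^2/v^2)$. This eigenvalue is $3v$-Lipschitz in $\xi$. Under an optimal coupling of $\mathbb P$ and $\mathbb P^*$, Markov's inequality shows that it changes by more than $\beta/4$ with probability at most $12vr/\beta$. Hence $M(\xi)\preceq-(\beta/4)I$ with the probability (9). ∎

## VI. Converse Theorem

We now show that every successful nonlinear design forces the LMI to hold, apart from a small defect.

**Theorem VI.1 (Necessity up to a defect).** If some $\kappa$-pair satisfies
$$\mathbb P^*(S_\gamma)\ge\exp\big(-\delta^2/(24v^2)\big), \tag{10}$$
then
$$\min_{(X,Z)\in\mathcal D}\operatorname{tr}\big(\mathcal R(X,Z)+4\beta I\big)_+\le C\,nv^2/\delta^{12}.$$

We first rewrite the certificate as an inequality for costates. We then construct the coupling, use it to linearize that inequality, and conclude by duality.

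### A. Costate Form of the Certificate

**Lemma VI.2 (Dual certificate).** For each $\kappa$-pair there are a convex function $\phi$ and a measurable map $z:\mathbb R^n\to\mathbb R^{n+m}$ such that, for almost every $p$, the first block of $z(p)$ is $\nabla\phi(p)$, $\|z(p)\|\le\kappa\|p\|$, and
$$p^\top\bar F(\xi)z(p)\le-\kappa\delta\|p\|^2\qquad\text{for all }\xi\in S_\gamma . \tag{11}$$

*Proof.* Let $h(p)=\limsup_{x\to0}p^\top x/\sqrt{V(x)}$. This function is sublinear and satisfies $\|p\|/\kappa\le h(p)\le\|p\|$. Put $\phi=h^2/2$. Fix $p\ne0$ at which $h$ is differentiable, and write $\psi(x)=p^\top x/\sqrt{V(x)}$.

Choose $a_j\to0$ with $\psi(a_j)\to h(p)$. There are positive numbers $\varepsilon_j\to0$ such that $\psi\le\psi(a_j)+\varepsilon_j$ on the closed ball with center $a_j$ and radius $\|a_j\|/2$. On this ball, the function
$$\psi(x)-8\varepsilon_j\|x-a_j\|^2/\|a_j\|^2$$
attains its maximum at an interior point $x_j$. It follows that $\psi(x_j)\to h(p)$ and $\|x_j\|\,\|\nabla\psi(x_j)\|\to0$.

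Along a subsequence, $(x_j,\pi(x_j))/\sqrt{V(x_j)}$ converges to a vector $\bar z=(y,w)$ of norm at most $\kappa$. We have $p^\top y=h(p)$ and $q^\top y\le h(q)$ for all $q$, so $y=\nabla h(p)$. For $\xi\in S_\gamma$ and large $j$, the closed-loop velocity at $x_j$ satisfies
$$\nabla\psi^\top\dot x=\frac{p^\top\dot x}{\sqrt V}-\psi\,\frac{\dot V}{2V}\ge\frac{p^\top\dot x}{\sqrt V}+\gamma\psi .$$
The left side tends to zero because $\|\dot x\|=O(\|x_j\|)$. Therefore $p^\top F(\xi)\bar z\le-\gamma h(p)$, and $z=h(p)\bar z$ satisfies
$$p^\top\bar F(\xi)z\le-\eta h(p)^2\le-\kappa\delta\|p\|^2 .$$
The vectors with the required properties form nonempty compact sets with a Borel graph over $p$, so a measurable selection exists. ∎

### B. Coupling the Parameter with a Gaussian Costate

Let $\Sigma\succ0$ and $s^2=\operatorname{tr}\Sigma$. Let $T_1,\dots,T_k\in\mathbb R^{n\times n}$ and $\tau\in(0,1]$ satisfy
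$$\sum T_iT_i^\top\preceq I,\qquad v(T)\le\tau, \tag{12}$$
and define
$$\Lambda=\bar F_0^\top\Sigma+\sum F_i^\top\Sigma^{1/2}(T_i+T_i^\top)\Sigma^{1/2}. \tag{13}$$
These will be the dual variables of the semidefinite program. The next result is the main step of the proof. Its error does not depend on the conditioning of $\Sigma$.

**Lemma VI.3 (Nearly linear conditional drift).** We have $\|\Lambda\Sigma^{-1/2}\|_F\le4s$. Moreover, there is a coupling of $\xi\sim\mathbb P^*$ and $p_0\sim\mathcal N(0,\Sigma)$ such that
$$\big\|\mathbb E[\bar F(\xi)^\top p_0\mid p_0]-\Lambda\Sigma^{-1}p_0\big\|_{L^2}\le C\tau^{1/4}s. \tag{14}$$

*Proof.* Put $K_i=F_i^\top\Sigma^{1/2}$, $M_1=\sum K_iT_i^\top$ and $M_2=\sum K_iT_i$. Assumption 1 gives $\sum\|K_i\|_F^2\le s^2$ and, for any vectors $a_i$,
$$\Big\|\sum F_i^\top a_i\Big\|^2\le\sum\|a_i\|^2 . \tag{15}$$
By (12), $\|M_1\|_F\le s$. By (15), $\|M_2\|_F^2\le\sum\|\Sigma^{1/2}T_i\|_F^2\le s^2$. The first claim follows from $\Lambda\Sigma^{-1/2}=\bar F_0^\top\Sigma^{1/2}+M_1+M_2$.

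Let $L(e)$ and $K(e)$ be the matrices whose $i$th rows are $(T_ie)^\top$ and $(K_ie)^\top$. For a standard Gaussian $e$,
$$\mathbb E\,L(e)L(e)^\top\preceq\tau^2I_k,\qquad G:=\mathbb E\,L(e)^\top L(e)\preceq I_n,\qquad\mathbb E\|K(e)\|_F^2\le s^2 . \tag{16}$$
In particular, for an independent copy $e'$,
$$\mathbb E\|K(e')^\top L(e)\|_F^2\le\tau^2s^2 . \tag{17}$$

*Step 1: adapted truncation.* Let $J=\lceil\tau^{-1/4}\rceil+1$, and let $e_1,\dots,e_J$ be independent standard Gaussian vectors in $\mathbb R^n$. For $1\le l,j<J$, set
$$L_j=L(e_j),\qquad\Delta_{lj}=L_l^\top L_j-\mathbf 1_{\{l=j\}}G,\qquad D_j=\sum_{l\le j}\Delta_{lj}^\top\Delta_{lj}.$$
By (16), each term with $l<j$ has expectation at most $\tau^2I$. By (3), the term with $l=j$ has expectation at most $2\tau^2I$. Thus $\mathbb ED_j\preceq J\tau^2I$.

Let $\Pi_j$ be the spectral projector of $D_j$ for the interval $[0,J^{-4}]$, and let $\Pi_j^\perp=I-\Pi_j$. These projectors depend only on $e_1,\dots,e_j$. We have $\Pi_j^\perp\preceq J^4D_j$ and $L_j^\top L_j\preceq I+\Delta_{jj}\preceq\frac32I+\frac12D_j$. Hence
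$$\mathbb E\,\Pi_j^\perp\preceq J^5\tau^2I,\qquad\mathbb E\,\Pi_j^\perp L_j^\top L_j\Pi_j^\perp\preceq2J^5\tau^2I. \tag{18}$$
Also, $\|\Pi_l\Delta_{lj}\Pi_j\|\le J^{-2}$ for $l\le j$, and by transposition for all $l,j$. The Gram matrix of $[L_1\Pi_1\ \cdots\ L_{J-1}\Pi_{J-1}]$ therefore has norm at most $1+1/J$. With $\theta=(1+1/J)^{-1/2}$, this gives
$$\Omega:=\theta^2\sum_{j<J}L_j\Pi_jL_j^\top\preceq I_k .$$

*Step 2: the coupling.* Take $\xi'\sim\mathbb P^*$ independent of the $e_j$, and define
$$\mu=\theta\sum_{j<J}L_j\Pi_je_{j+1},\qquad\xi=\mu+(I-\Omega)^{1/2}\xi',\qquad g=\frac1{\sqrt J}\sum_{l\le J}e_l,\qquad p_0=\Sigma^{1/2}g .$$
For $a\in\mathbb R^k$, the vector $b_j=\theta\Pi_jL_j^\top a$ depends only on $e_1,\dots,e_j$. Integrating out $\xi'$, and then $e_J,e_{J-1},\dots,e_2$ in turn, we get
$$\mathbb E\exp(a^\top\xi)=\exp(\|a\|^2/2)\;\mathbb E\prod_{j<J}\exp\big(b_j^\top e_{j+1}-\|b_j\|^2/2\big)=\exp(\|a\|^2/2).$$
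Thus $\xi$ has exactly the law $\mathbb P^*$. Moreover,
$$\mathbb E\Big[\sum\xi_iF_i^\top p_0\ \Big|\ e_1,\dots,e_J\Big]=K(g)^\top\mu=\frac{\theta}{\sqrt J}\sum_{j<J}\sum_{l\le J}w_{jl},\qquad w_{jl}=K(e_l)^\top L_j\Pi_je_{j+1}.$$

*Step 3: estimates of the terms.* If $l\notin\{j,j+1\}$, we integrate out $e_{j+1}$ and use (17) to get $\|w_{jl}\|_{L^2}\le\tau s$.

If $l=j$, then $\mathbb E\,K(e_j)^\top L_j=M_1$, and
$$w_{jj}-M_1e_{j+1}=\big(K(e_j)^\top L_j-M_1\big)\Pi_je_{j+1}-M_1\Pi_j^\perp e_{j+1}.$$
By (3), (17) and (18), this has $L^2$ norm at most $(\sqrt2+J^{5/2})\tau s$.

If $l=j+1$, we condition on $e_1,\dots,e_j$. Then $w_{j,j+1}$ is quadratic in $e_{j+1}$, with mean $\sum_iK_i\Pi_jT_ie_j$. By (3) and (17), its $L^2$ distance from this mean is at most $\sqrt2\,\tau s$. The mean differs from $M_2e_j$ by $\sum_iF_i^\top\Sigma^{1/2}\Pi_j^\perp T_ie_j$. By (15) and (18), the second moment of this difference is at most
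$$\mathbb E\operatorname{tr}\big(\Sigma\,\Pi_j^\perp L_j^\top L_j\Pi_j^\perp\big)\le2J^5\tau^2s^2 .$$

Summing the three estimates yields
$$\Big\|K(g)^\top\mu-\frac{\theta}{\sqrt J}\sum_{j<J}(M_1e_{j+1}+M_2e_j)\Big\|_{L^2}\le CJ^3\tau s .$$
Finally, we condition on $g$. Since $\mathbb E[e_j\mid g]=g/\sqrt J$, the subtracted term becomes $\theta(1-1/J)(M_1+M_2)g$. This is within $4s/J$ of $(M_1+M_2)g$ in $L^2$. The total error is at most $C(J^3\tau+1/J)s\le C\tau^{1/4}s$. ∎

### C. Linearizing the Certificate

**Lemma VI.4 (A linear design for each dual point).** Assume (10). There is an absolute constant $c_0\in(0,1]$ such that, whenever (12) holds with $\tau=c_0\delta^4$, some admissible $X'$ satisfies $\langle\Lambda,X'\rangle\le-3\beta s^2$.

*Proof.* Split $\Lambda$ into its first $n$ rows $\Lambda_x$ and its last $m$ rows $\Lambda_u$. Let $\Lambda_s=(\Lambda_x+\Lambda_x^\top)/2$ and $\Gamma_x=(\Lambda_s)_-$. Let $\Lambda_u=U\Gamma_u$ be the polar decomposition, with $\|U\|\le1$ and $\Gamma_u\succeq0$. Put $\Gamma=\Gamma_x+\Gamma_u$ and $t^2=\operatorname{tr}\Gamma$.

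Choose $Y'=-U$. Choose $Q'$ equal to $I$ on the range of $\Gamma_x$ and to $\beta I$ on its orthogonal complement. Lemma VI.3 gives $\operatorname{tr}(\Lambda_s)_+\le\|\Lambda\|_*\le4s^2$, so
$$\langle\Lambda,X'\rangle\le4\beta s^2-t^2 .$$
It suffices to prove $t\ge\delta s/24$, since then $t^2\ge7\beta s^2$. We may assume $t\le s$.

Take $(\xi,p_0)$ from Lemma VI.3 and an independent $p_1\sim\mathcal N(0,\Gamma)$. The added noise hides from the nonlinear design the directions in which a linear design could gain. Let $p=p_0+p_1$ and $z=z(p)$, so that $\|z\|_{L^2}\le\sqrt2\,\kappa s$.

*Upper bound.* Applying (11) at the point of $S_\gamma$ nearest to $\xi$ gives
$$p^\top\bar F(\xi)z\le-\kappa\big(\delta-v\operatorname{dist}(\xi,S_\gamma)\big)\|p\|^2 .$$
Since $p$ is Gaussian, $\mathbb E\|p\|^4\le3(\mathbb E\|p\|^2)^2$. The Cauchy–Schwarz inequality, (2) and (10) then give
$$\mathbb E\,p^\top\bar F(\xi)z\le-\kappa\delta s^2/2. \tag{19}$$

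*Lower bound.* We have $\mathbb E\,\bar F(\xi)\bar F(\xi)^\top\preceq5I$, so $\|\bar F(\xi)^\top p_1\|_{L^2}\le\sqrt5\,t$. The vector $z$ is a function of $(p_0,p_1)$, and $p_1$ is independent of $(\xi,p_0)$. Hence (14) gives
$$\mathbb E\,p^\top\bar F(\xi)z\ge\mathbb E\,z^\top\Lambda\Sigma^{-1}p_0-\big(\sqrt5\,t+C\tau^{1/4}s\big)\|z\|_{L^2}. \tag{20}$$
Because $\mathbb E[p_0\mid p]=\Sigma(\Sigma+\Gamma)^{-1}p$, the first term on the right equals $\langle\Lambda,\hat X\rangle$, where
$$\hat X=\begin{bmatrix}\hat Q\\\hat Y\end{bmatrix}=\mathbb E[zp^\top](\Sigma+\Gamma)^{-1}.$$
The vector $\hat Xp$ is the linear regression of $z$ on $p$, so $\|\hat X(\Sigma+\Gamma)^{1/2}\|_F\le\|z\|_{L^2}$. Differentiating the Gaussian density shows that $\hat Q$ is the Hessian at zero of the convex function $a\mapsto\mathbb E\,\phi(a+p)$. Thus $\hat Q$ is symmetric and positive semidefinite, and
$$\langle\Lambda,\hat X\rangle\ge-\langle\Gamma_x^{1/2},\hat Q\Gamma_x^{1/2}\rangle+\langle U\Gamma_u^{1/2},\hat Y\Gamma_u^{1/2}\rangle\ge-2t\,\|z\|_{L^2}.$$
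Together with (19) and (20), this yields $\delta s/2\le6t+C\tau^{1/4}s$. For small $c_0$ the last term is at most $\delta s/4$, and so $t\ge\delta s/24$. ∎

### D. Proof of Theorem VI.1

Let $\rho=\big(3v/(c_0\beta\delta^4)\big)^2$, which is a constant multiple of $v^2/\delta^{12}$. If $\rho>1$, then $Z=I$ and any admissible $X$ give a value at most $16n\le16\rho n$, by (6). Assume therefore that $\rho\le1$.

Consider the function $\operatorname{tr}\Sigma(\mathcal R(X,Z)+5\beta I)$ for admissible $X$, $Z\succeq\beta I$ and $\rho I\preceq\Sigma\preceq I$. It is convex in $(X,Z)$, linear in $\Sigma$, and coercive in $Z$ uniformly in the other variables. It therefore has a saddle point $(X,Z;\Sigma)$.

At this point, the gradient in $Z$ is
$$\Theta=\Sigma-\sum Z^{-1}H_i\Sigma H_iZ^{-1}.$$
Optimality over $Z\succeq\beta I$ gives $\Theta\succeq0$ and $\langle\Theta,Z\rangle\le\beta\operatorname{tr}\Theta\le\beta s^2$. Define $T_i=\Sigma^{-1/2}Z^{-1}H_i\Sigma^{1/2}$. The inequality $\Theta\succeq0$ says that $\sum T_iT_i^\top\preceq I$. By (6), $v(T)\le3v/(\beta\sqrt\rho)=c_0\delta^4$. Hence Lemma VI.4 applies.

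The derivative in $X$ is the linear form $2\langle\Lambda,\cdot\rangle$, with $\Lambda$ as in (13). Optimality over admissible $X$ gives $\langle\Lambda,X\rangle\le\langle\Lambda,X'\rangle\le-3\beta s^2$. Since
$$2\langle\Lambda,X\rangle=\operatorname{tr}\Sigma H_0+2\sum\operatorname{tr}\Sigma H_iZ^{-1}H_i,$$
we obtain
$$\operatorname{tr}\Sigma\mathcal R=2\langle\Lambda,X\rangle+\langle\Theta,Z\rangle\le-5\beta s^2 .$$
The saddle value is thus nonpositive. Optimality of $\Sigma$ shows that this value equals
$$\operatorname{tr}(\mathcal R+5\beta I)_+-\rho\operatorname{tr}(\mathcal R+5\beta I)_- .$$
As $\mathcal R\succeq-6I$, we conclude that $\operatorname{tr}(\mathcal R+5\beta I)_+\le6\rho n$.

Finally, truncate the eigenvalues of $Z$ at $8/\beta$. This decreases $Z$ and increases $Z^{-1}$ by at most $(\beta/8)I$. By (6), it increases $\mathcal R$ by at most $\beta I$. The resulting point lies in $\mathcal D$ and satisfies the claimed bound. ∎

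## VII. Learning the Policy and the Certificate

In this section, we replace the mean and covariance of the model by their sample versions. Let $\xi^1,\dots,\xi^N$ be independent samples from $\mathbb P^*$, and let $\hat F_0$ be the average of the matrices $F(\xi^j)$. Define $\hat{\mathcal R}$ by (5), with $\hat F_0$ in place of $F_0$ and the $N$ matrices $(F(\xi^j)-\hat F_0)/\sqrt{N-1}$ in place of the $F_i$.

**Lemma VII.1 (Uniform estimation).** If $N\ge C(n+m)/\delta^8$, then with probability at least $1-e^{-n}$ we have $\|\hat{\mathcal R}-\mathcal R\|\le\beta$ on all of $\mathcal D$.

*Proof.* Let $d=2n+m$, and let $\mathcal G$ be the symmetric $d\times d$ matrix with zero diagonal blocks and upper right block $F(\xi)-F_0$. Then $\mathbb E\,\mathcal G^2\preceq I$. Also $\sum\xi_iH_i=P^\top\mathcal GP$, where $P=\begin{bmatrix}I\\X\end{bmatrix}$ and $\|P\|^2\le3$.

A Gaussian sample covariance has the law of an average of $N'=N-1$ independent centered outer products. The error in the last term of (5) is therefore bounded, in law and uniformly on $\mathcal D$, by $9/\beta$ times
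$$\sup_{M=M^\top,\ \|M\|\le1}\Big\|\frac1{N'}\sum_{j\le N'}\mathcal G_jM\mathcal G_j-\mathbb E\,\mathcal GM\mathcal G\Big\|\le2\max_{a\in\mathcal A}\|B_a\|_* .$$
Here the $\mathcal G_j$ are independent copies of $\mathcal G$, the set $\mathcal A$ is a $1/4$-net of the unit sphere with at most $9^d$ points, and $B_a$ is the average of the centered matrices $\mathcal G_jaa^\top\mathcal G_j-\mathbb E\,\mathcal Gaa^\top\mathcal G$.

The vector $\mathcal Ga$ is Gaussian with $\mathbb E\|\mathcal Ga\|^2\le1$. Hence $\mathbb E\|B_a\|_*\le\sqrt d\;\mathbb E\|B_a\|_F\le\sqrt{3d/N'}$, and the nuclear norm of each summand has $l$th moment at most $C^ll!$. Under this moment bound, Bernstein's inequality in normed spaces [21] gives
$$\Pr\big(\|B_a\|_*\ge\mathbb E\|B_a\|_*+t\big)\le e^{-cNt^2},\qquad0\le t\le1 .$$
A union bound yields $\max_a\|B_a\|_*\le C\sqrt{d/N}$, except with probability $e^{-d}$. Each $a^\top\mathcal Ga$ is Gaussian with variance at most one, so the same net gives $\|\hat F_0-F_0\|\le C\sqrt{d/N}$, except with probability $e^{-d}$. The total error is at most $C\beta^{-1}\sqrt{d/N}\le\beta$. ∎

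The learning procedure has two steps.

1. Minimize $\operatorname{tr}(\hat{\mathcal R}+3\beta I)_+$ over $\mathcal D$.
2. At the minimizer, take as columns of $E$ orthonormal eigenvectors of $\hat{\mathcal R}$ for all eigenvalues above $-2\beta$, and return (7).

**Theorem VII.2 (One semidefinite program matches every $\kappa$-pair).** Let Assumption 1 hold, with $v(\log n)^{3/2}\le c\delta^4$ and $N\ge C(n+m)/\delta^8$. Suppose that some $\kappa$-pair satisfies (10). With probability at least $1-e^{-n}$ over the samples, the procedure adds
$$m'\le C\,nv^2/\delta^{14} \tag{21}$$
inputs, and its design certifies the rate $\gamma-\eta$ with at least the probability (9) under every $\mathbb P$ with $W_1(\mathbb P,\mathbb P^*)\le r$. The certificate is global for linear plants and local otherwise. If the procedure is run with $\mathcal R$ in place of $\hat{\mathcal R}$, the conclusions hold without samples.

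*Proof.* Suppose that $\|\hat{\mathcal R}-\mathcal R\|\le\beta$ on $\mathcal D$. Then $\hat{\mathcal R}+3\beta I\preceq\mathcal R+4\beta I$, so Theorem VI.1 bounds the optimal value by $Cnv^2/\delta^{12}$. Each column of $E$ contributes at least $\beta$ to that value, which proves (21).

By (6), $\|\hat{\mathcal R}\|\le17/\beta$. Hence $\hat{\mathcal R}-(18/\beta)EE^\top\preceq-2\beta I$. This implies (8), and Proposition V.1 applies. ∎

**Remark VII.3 (Dense uncertainty).** Fix $\kappa$ and $\eta$, and let the uncertainty be dense. Then $m'$ is bounded independently of the dimensions, and the nominal failure probability is exponentially small in $n$. A Wasserstein radius of order $\epsilon\sqrt n$ adds only $\epsilon$ to the risk. The number of parameters may be $n(n+m)$, so a new plant typically lies outside the affine span of the $O(n+m)$ training plants. •

## VIII. Evaluation

We evaluate the converse theorem analytically on two families. The first needs no added input, and the second shows that the order in (21) is optimal.

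### A. Randomly Coupled Networks

**Corollary VIII.1 (No added inputs under symmetry).** Let a compact group of pairs $(U,U')$ of orthogonal matrices be such that $UF(\xi)\operatorname{diag}(U,U')^\top$ has the law of $F(\xi)$. Suppose that every nonzero subspace of $\mathbb R^n$ invariant under all the matrices $U$ has dimension larger than the bound (21). If some $\kappa$-pair satisfies (10), then (8) has a solution in $\mathcal D$ with $E=0$.

*Proof.* The map $\mathcal R$ depends only on the law of $F(\xi)$. The substitution $(Q,Y,Z)\mapsto(UQU^\top,U'YU^\top,UZU^\top)$ therefore conjugates $\mathcal R$ by $U$. By convexity, averaging over the group gives an invariant minimizer of $\operatorname{tr}(\mathcal R+3\beta I)_+$. At this minimizer, $\mathcal R$ commutes with every $U$, so the range of $E$ is invariant. Its dimension obeys (21), as in the proof of Theorem VII.2, and hence it is zero. ∎

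For example, consider $\ell$ identical agents of fixed size, with $F(\xi)=A_0\otimes I_\ell+\sum_aA_a\otimes G_a$. Here the finitely many $A_a$ are fixed, and the $G_a$ have independent $\mathcal N(0,1/\ell)$ entries. Then $nv^2$ is bounded. The group $O(\ell)$ acts on the second factor, and its nonzero invariant subspaces have dimension at least $\ell$. The corollary applies for all large $\ell$.

The simplest case is May's model $\dot x=(-\alpha I+G)x$ [22], where $G$ has independent $\mathcal N(0,1/n)$ entries. An invariant point has $Q=qI$ and $Z=\zeta I$. With $\eta=\gamma$, and in the original unit of time,
$$\mathcal R=\big(-2\alpha q+\zeta+2(1+1/n)q^2/\zeta\big)I .$$
This is negative only if $\alpha>\sqrt2$. For $1<\alpha\le\sqrt2$, the system is stable with probability tending to one [23]. Nevertheless, for fixed $\kappa$ and $\gamma$, every parameter-independent certificate is valid only with probability exponentially small in $n$. For $\alpha>\sqrt2$, inequality (1) shows that $\|x\|^2$ already succeeds.

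### B. Oscillators Coupled to Damped Modes

**Proposition VIII.2 (The number of added inputs is optimal).** There is an absolute $\gamma>0$ with the following property. For all large $\ell$ and all $1\le b\le e^{c\ell}$, there is a linear plant satisfying Assumption 1, with $m=0$, $n=b(\ell+2)$ and $v^2$ equal to an absolute constant times $1/\ell$, such that:

1. some $2$-pair has $\mathbb P^*(S_\gamma)\ge1-e^{-c\ell}$;
2. with fewer than $b/2$ added inputs, no policy and positive definite quadratic $V$ achieve $\dot V\le0$ near the origin with probability at least $0.9$.

Since $b$ is of order $nv^2$, this covers the range from $v\asymp n^{-1/2}$ to $v\asymp(\log n)^{-1/2}$.

*Proof.* Take $b$ independent blocks. Each has state $x=(y,w)\in\mathbb R^2\times\mathbb R^\ell$, parameter $\zeta\sim\mathcal N(0,I/\ell)$, and dynamics
$$\dot y_1=-y_1-\omega y_2+\tfrac32\zeta^\top w,\qquad\dot y_2=\omega y_1-y_2,\qquad\dot w=-w+\tfrac32\zeta y_1 .$$
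The frequency $\omega$ is a large absolute constant. Here $v^2=9/(2\ell)$, and dividing the dynamics by $\omega+2$ gives Assumption 1.

*A nonquadratic certificate.* In one block, put $\hat y=y/\|x\|$ and $\varphi(\hat y)=3|\hat y_1|\sqrt{1-\|\hat y\|^2}\le3/2$. If $\|\zeta\|\le1.01$, then
$$\tfrac{d}{dt}\log\|x\|\le-0.985+\varphi(\hat y).$$
The average of $\varphi$ over each centered circle is below $0.955$. Choose a polynomial $\tilde\varphi$ with $\varphi\le\tilde\varphi\le\varphi+0.005$ on the unit disk. Let $\psi$ be a polynomial whose angular derivative is $\tilde\varphi$ minus its circular average. It is obtained by integrating the monomials in $\hat y_1\pm\mathrm i\hat y_2$.

The vector $\hat y$ rotates at speed $\omega$, up to a velocity bounded independently of $\omega$ and $\ell$. Hence $V=\|x\|^2\exp(-2\psi(\hat y)/\omega)$ satisfies
$$\dot V/(2V)\le-0.985+0.96+C/\omega\le-0.02 .$$
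For large $\omega$, a multiple of the sum of these functions over the blocks gives a $2$-pair. A chi-square tail bound and a union bound over the blocks prove the first claim.

*No quadratic certificate.* Suppose that $x^\top Q^{-1}x$ succeeds, with an input matrix $E$ that has fewer than $b/2$ columns. Evaluating $\dot V$ at small multiples of $Qp$ shows that the closed convex set
$$S=\{\xi:\ p^\top QF(\xi)^\top p\le0\ \text{ for all }p\in\ker E^\top\}$$
has probability at least $0.9$. Thus $S\cap(-S)$ has probability at least $0.8>1-1/e$.

Fix directions of $\zeta_1,\dots,\zeta_b$ for which the conditional probability of this set is at least $0.8$. The radii are independent of the directions and have a log-concave joint law. Under such a law, every half-space containing the mean has probability at least $1/e$ [24]. By separation, the corresponding section of $S\cap(-S)$ contains the mean of the radii. We obtain $\xi$ with $\pm\xi\in S$ and $\|\zeta_j\|=a:=\mathbb E\|\zeta\|$ for every $j$.

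For large $\ell$ we have $a^2>8/9$, so the matrix
$$\begin{bmatrix}-1+\frac94a^2&\omega\\-\omega&-1\end{bmatrix}$$
has positive trace. Let $q\in\mathbb C^2$ be an eigenvector whose eigenvalue $\nu$ has positive real part. For $\chi\in\mathbb C^b$, let $p_\pm$ have $j$th block $\chi_j(q,\pm\frac32q_1\zeta_j)$. Direct substitution gives
$$F(\pm\xi)^\top p_\pm=\nu p_0,\qquad p_0=(p_++p_-)/2 .$$
The conditions $E^\top p_\pm=0$ are fewer than $b$ linear equations, so they have a solution $\chi\ne0$. Applying the definition of $S$ to real and imaginary parts gives
$$0\ge\sum_\pm\operatorname{Re}\,p_\pm^*QF(\pm\xi)^\top p_\pm=2(\operatorname{Re}\nu)\,p_0^*Qp_0>0,$$
which is a contradiction. ∎

## IX. Conclusions

Under diffuse Gaussian uncertainty, one semidefinite program nearly matches the decay rate of every policy and parameter-independent certificate with bounded gain and condition number. The price is $O(nv^2)$ added inputs. This order is optimal, and the price vanishes under enough symmetry. The program is learned from linearly many sampled plants, and its guarantee survives Wasserstein distribution shift.

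For nonlinear plants, the results concern the local rate and do not limit what neural certificates can achieve for regions of attraction. It remains open whether the converse extends to independent non-Gaussian parameters, and whether an efficiently computable nonlinear correction can replace the added inputs.
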